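# A Sharp Approximation Threshold for Assortment Optimization under Multi-Purchase Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A retailer chooses which products to offer to customers who buy bundles according to a logit model. This problem is inapproximable in general, and known guarantees need small bundles or category-level interactions. We determine how well it can be approximated when revenues are additive and complementarity is bounded, with no limit on the size or overlap of bundles. **Methodology/results:** Let $\Gamma$ be the largest factor by which other purchases can raise the odds of buying a product, and let $W$ be the total attraction value of the individual products. For every fixed $\Gamma$, a random revenue-ordered assortment approximates the optimal revenue within a factor of $(1+o(1))\frac{\Gamma}{2}\ln^2W$. Unless NP = RP, no polynomial-time algorithm improves the leading constant. This holds even under pairwise utilities, and even for algorithms that return polynomially many candidates. For $N$ products, deterministically choosing a single assortment is NP-hard to approximate within $N^{1/3-\delta}$, already when $\Gamma=1$. **Managerial implications:** Under bounded complementarity, sorting products by revenue gives a shortlist whose worst-case guarantee cannot be improved asymptotically by any efficient method. Building it requires no estimate of product interactions.

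**Keywords:** Multi-purchase logit; Revenue-ordered assortments; Complementarity; Entropy; Hardness of approximation

## 1. Introduction

Shoppers usually fill baskets, so removing one product can either raise or lower the sales of another. The multinomial logit (MNL) model captures only the first effect. In return, it admits a simple optimal policy: offer every product whose revenue exceeds a threshold (Talluri and van Ryzin 2004). Such assortments are called *revenue-ordered*.

Logit-based multi-purchase (Logit-MP) models capture both effects by treating bundles as alternatives. He, Wu, and Zhang (2026) unify these models through a hypergraph of considered bundles. They prove that assortment optimization over $N$ products is NP-hard to approximate within $O(N^{1-\epsilon})$, and they develop exact formulations whose relaxations are tight for special hypergraphs.

Their hard instances have nonadditive revenues, and some pairs are $N^7$ times more attractive than they would be without interaction. Their formulations need one variable per bundle, which is prohibitive for the standard basket model of Russell and Petersen (2000), where all $2^N$ baskets are possible. This leaves a basic question. If revenues are additive and complementarity is moderate, what can an efficient algorithm guarantee for general purchase patterns?

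Two obstacles arise. First, even when all interactions are negative, adding a product can increase the sales of another, so the usual analysis of revenue-ordered assortments fails. Second, a customer may implicitly be solving an independent set problem, so the retailer cannot count on evaluating her own decisions.

We answer the question, including the leading constant. Our contributions are as follows.

1. We introduce a complementarity index $\Gamma$, which equals one for submodular bundle utilities. If bundles have at most $d$ products, the optimal MNL assortment is a $(d+\Gamma-1)$-approximation. For any $d$, a random revenue-ordered assortment is a $(1+o(1))\frac\Gamma2\ln^2W$-approximation (Theorem 1). Both bounds hold against a linear programming (LP) relaxation.

2. We prove that $\frac\Gamma2\ln^2W$ is the exact asymptotic threshold for every fixed $\Gamma$, unless NP = RP (Theorem 2). The lower bound holds in the Russell–Petersen model with bounded base utilities, where $\ln W=\ln N+O(1)$. It applies to every polynomial-time algorithm that succeeds with inverse-polynomial probability.

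3. We show that randomization or a shortlist is necessary. Even for $\Gamma=1$, approximating the optimal revenue and deterministically selecting one good assortment are both hard within polynomial factors (Theorem 3).

4. We extend the guarantee to arbitrarily many customer segments with uncertain proportions (Corollary 1).

### 1.1. Literature Review

**Assortment Optimization under Multi-Purchase Models.** Tulabandhula et al. (2023) prove NP-hardness for the BundleMVL-2 model and analyze heuristics for it, including revenue ordering. For the multivariate MNL (MVMNL) model, Jasin et al. (2024) give approximation schemes under category-level interactions. Chen et al. (2022) obtain 74% of the optimum for two categories and rule out constant factors for three under the exponential time hypothesis. Vasilyev et al. (2025) study the unrestricted pairwise model, for which they prove NP-hardness and propose heuristics. Immorlica et al. (2017) treat a different, vertically differentiated model of bundle choice. To our knowledge, neither a polylogarithmic guarantee nor a matching lower bound was known for the unrestricted pairwise model, even with only negative interactions.

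**Revenue-Ordered Assortments.** For single purchases, Aouad et al. (2018) and Berbeglia and Joret (2020) prove guarantees that are logarithmic in the ratio of extreme prices. The former also give nearly matching hardness for ranking-based models. These analyses use regularity, meaning that a product sells less when the assortment grows. We keep their decomposition by revenue levels and replace regularity with an entropy inequality.

**Technical Antecedents.** Comparisons between the number and the average size of independent sets appear in Shearer (1995) and Davies et al. (2018). Our index is related to the weak log-submodularity of Robinson et al. (2019). Our reduction uses the consistency graphs of Feige et al. (1996). Its size-limiting gadget follows the randomly partitioned lines of Dudek and Rödl (2011), in the geometry of Wenger (1991). Recovering an NP witness from partial information about its encoding is an idea found in Kumar and Sivakumar (1999); we implement it with the theorem of Goldreich and Levin (1989).

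### 1.2. Structure

Section 2 defines the model and the index. Section 3 states the guarantees and Section 4 the lower bounds. Section 5 treats heterogeneous customers, and Section 6 concludes. The proofs are in the e-companion.

## 2. Problem Formulation

### 2.1. The Choice Model

Let $V=\{1,\dots,N\}$ be the products. The consideration set $E$ is a family of nonempty bundles that includes all singletons, and $d$ is its largest bundle size. Each $e\in E$ has attraction value $v_e=\exp(u_e)>0$. Put $\bar E=E\cup\{\emptyset\}$, $v_\emptyset=1$, and $v_e=0$ for $e\notin\bar E$. When $S\subseteq V$ is offered, the customer buys $e\subseteq S$ with probability
$$\frac{v_e}{Z(S)},\qquad\text{where } Z(S)=\sum_{e\subseteq S}v_e .$$
We write $v_i=v_{\{i\}}$, $W=\sum_iv_i$, and $A+i=A\cup\{i\}$.

Utilities are *pairwise* if $u_e=\sum_{i\in e}\alpha_i+\sum_{\{i,j\}\subseteq e}\beta_{ij}$. In the *unrestricted pairwise model*, every bundle is considered. Its input consists of the product revenues and the rational numbers $\exp(\alpha_i)$ and $\exp(\beta_{ij})$.

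### 2.2. A Complementarity Index

For $A\in\bar E$ and $i\notin A$, let $o_i(A)=v_{A+i}/v_A$. These are the odds of buying an offered product $i$, given that the rest of the basket is $A$.

**Definition 1.** The *complementarity index* is the smallest $\Gamma$ such that
$$v_{B+i}\,v_A\le\Gamma\,v_{A+i}\,v_B\qquad\text{for all } i\in V \text{ and } A\subseteq B\subseteq V\setminus\{i\}. \tag{1}$$

Thus $o_i(B)\le\Gamma o_i(A)$, and always $\Gamma\ge1$. The index is finite exactly when $\bar E$ is closed under taking subsets, which we assume throughout. This covers BundleMVL-$K$, MVMNL, the unrestricted pairwise model, and every consideration set with $d=2$. Under pairwise utilities,
$$\Gamma\le\max_{i\in e\in E}\ \exp\Bigl(\sum_{j\in e\setminus\{i\}}\beta_{ij}^+\Bigr).$$
In particular, $\Gamma=1$ when no interaction is positive, however strong the negative ones are. Our guarantees remain valid if $\Gamma$ is replaced by an upper bound.

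**Example 1.** Let $E=\{\{1\},\{2\},\{3\},\{1,3\}\}$ with unit attraction values, so that $\Gamma=1$. Product 1 sells with probability $1/3$ under $\{1,2\}$ and $2/5$ under $\{1,2,3\}$. Hence $\Gamma=1$ does not imply regularity.

### 2.3. The Assortment Optimization Problem

Product $i$ has revenue $r_i\ge0$, not all zero, and $r_e=\sum_{i\in e}r_i$. The retailer seeks
$$R^*=\max_{S\subseteq V}R(S),\qquad R(S)=\frac{1}{Z(S)}\sum_{e\subseteq S}r_ev_e .$$
Our benchmark is
$$R_{\rm LP}=\max\Bigl\{\sum_{e\in E}r_ev_ey_e\ \Bigm|\ \sum_{e\in\bar E}v_ey_e=1,\quad 0\le y_e\le y_{e\setminus\{i\}}\ \text{ for } i\in e\in E\Bigr\}. \tag{LP}$$
Every $S$ gives the feasible point $y_e=\mathbf 1[e\subseteq S]/Z(S)$, so $R^*\le R_{\rm LP}$.

The variable $y_\emptyset$ is the no-purchase probability. For $d=2$, the constraints of (LP) are part of the perspective formulation of He et al. (2026). For larger $d$, they can be added to it with at most $d|E|$ inequalities. Our bounds on $R_{\rm LP}$ therefore also bound the integrality gap of that formulation.

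## 3. Revenue-Ordered Assortments

### 3.1. Two Bounds on Consumer Surplus

We compare assortments through $\ln Z(T)$, the consumer surplus from offering $T$. The first lemma replaces regularity. It bounds the sales of a set of products, whatever else is offered with them.

**Lemma 1.** *Let $y$ be feasible for (LP), and let $X$ be a random bundle with $\Pr(X=e)=v_ey_e$. For every $T\subseteq V$,*
$$\mathbb E|X\cap T|\le\Gamma\ln Z(T).$$

The second lemma converts surplus back into sales. Let $b(T)$ be the expected basket size when $T$ is offered, and put $K=\max\{1,\Gamma W\}$.

**Lemma 2.** *For every $T\subseteq V$ and $s>0$, we have $\ln Z(T)\le b(T)\ln(K/s)+s$.*

### 3.2. The Policy and Its Guarantee

Let $V_t=\{i: r_i\ge t\}$, and let $\tau>0$ be the solution of
$$\tau=\sum_iv_i(r_i-\tau)^+. \tag{2}$$
Then $V_\tau$ is optimal for the MNL model that keeps only the singletons. Put $D=\min\{d,K\}$ and
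$$\Phi=1+\Gamma+\Gamma\ln D+\Gamma\bigl(\ln D\,\ln K-\tfrac12\ln^2D\bigr).$$
The *random threshold policy* offers $V_\tau$ with probability $(1+\Gamma+\Gamma\ln D)/\Phi$. Otherwise it offers $V_{\tau/s}$, where $s\in[1,D]$ has density proportional to $\ln(K/s)/s$. It uses only $r_i$, $v_i$, $\Gamma$, and $d$, and it never evaluates $R$. With its probabilities rounded to any desired precision, it runs in polynomial time.

**Theorem 1.** *For every Logit-MP model with complementarity index at most $\Gamma$:*

*(a) $R_{\rm LP}\le(d+\Gamma-1)\,R(V_\tau)$.*

*(b) The assortment $S$ of the random threshold policy satisfies*
$$R_{\rm LP}\le\Phi\;\mathbb E[R(S)],\qquad \Phi\le\Gamma\bigl(2+\ln K+\tfrac12\ln^2K\bigr).$$
*In particular, one of the at most $N$ revenue-ordered assortments is a $\Phi$-approximation.*

For $d=\Gamma=1$, part (a) recovers the optimality of revenue ordering under MNL. For fixed $\Gamma$ and $W\to\infty$, the bound in part (b) is $(1+o(1))\frac\Gamma2\ln^2W$.

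## 4. Hardness of Approximation

### 4.1. The Threshold Is Sharp

The policy above ignores the pattern of interactions. Our main result shows that, in the worst case, an efficient algorithm gains nothing to leading order by using it.

**Theorem 2.** *Fix a rational $\Gamma\ge1$, $\delta\in(0,1)$, and $\kappa>0$. There is a constant $C$ with the following property. Consider unrestricted pairwise instances with complementarity index at most $\Gamma$ and $1/C\le v_i\le C$ for all $i$. Unless NP = RP, no randomized polynomial-time algorithm returns, on every sufficiently large such instance and with probability at least $N^{-\kappa}$, an assortment $S$ with*
$$R^*\le(1-\delta)\,\frac\Gamma2\,\ln^2N\cdot R(S).$$

On these instances $\ln W=\ln N+O(1)$, so Theorems 1 and 2 match. The lower bound covers polynomial-size shortlists, because one can return a random member. It also covers guarantees in expectation. Indeed, write $\Psi=\frac\Gamma2\ln^2N$. Since $R(S)\le R^*$, the bound $\mathbb E[R(S)]\ge R^*/((1-\delta)\Psi)$ implies that $R(S)\ge R^*/((1-\delta/2)\Psi)$ with probability at least $\delta/(2\Psi)$.

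The reduction places products on the nodes of a binary tree, with higher revenues at greater depths. One root-to-leaf path encodes a satisfying assignment of a formula. Offering the right products on that path yields baskets worth about $\frac\Gamma2\ln^2N$.

A retailer who cannot locate the path must spread her assortment over many nodes. This creates so many baskets worth about one that they absorb nearly all demand. Hence any assortment that earns noticeably more than one reveals information about the path, from which the assignment can be recovered.

### 4.2. Why a Single Assortment Is Not Enough

**Theorem 3.** *Fix $\delta\in(0,1/3)$, and consider unrestricted pairwise instances with $\Gamma=1$ and all $v_i=1$. Unless P = NP, no deterministic polynomial-time algorithm can (a) approximate the number $R^*$ within $N^{1-\delta}$, or (b) always return an assortment $S$ with $R^*\le N^{1/3-\delta}R(S)$.*

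Thus the retailer can earn a $1/O(\ln^2N)$ fraction of the optimum in expectation, although she can neither estimate the optimum nor compute which of her candidates is good.

## 5. Extensions: Heterogeneous Customers and Robust Optimization

Suppose that each customer segment $k$ follows its own Logit-MP model, with revenue function $R^k$, index at most $\Gamma$, and total singleton attraction at most $W$. Assume $0<r_{\min}\le r_i\le r_{\max}$, and put $\Delta=r_{\max}/r_{\min}$. Let the threshold $t$ have an atom of mass $1/(1+\ln\Delta)$ at $r_{\min}$ and density $1/(t(1+\ln\Delta))$ on $(r_{\min},r_{\max}]$.

**Corollary 1.** *For every segment $k$,*
$$\max_SR^k(S)\le\Gamma(2+\ln K)(1+\ln\Delta)\;\mathbb E[R^k(V_t)].$$

The law of $t$ involves no demand parameter. The same factor therefore holds for every mixture of segments, even against a retailer who personalizes assortments. It also holds for the worst case over any uncertainty set of segment proportions, provided the proportions do not depend on the realized threshold.

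## 6. Conclusion

With additive revenues and a fixed complementarity index, multi-purchase logit assortment optimization has approximation threshold $\frac\Gamma2\ln^2W$. Revenue ordering attains it, regardless of how bundles overlap.

Two questions remain. Our guarantees concern unconstrained assortments, so the effect of shelf-space limits is not settled here. Also, Theorem 2 uses large baskets and a succinct input. We do not claim that the factor $d+\Gamma-1$ is optimal for explicitly listed small bundles.

## References

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Oper. Res.* 66(6):1661–1669.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3):501–555.

Arora S, Safra S (1998) Probabilistic checking of proofs: A new characterization of NP. *J. ACM* 45(1):70–122.

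Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82:681–720.

Chen X, Li J, Li M, Zhao T, Zhou Y (2022) Assortment optimization under the multivariate MNL model. arXiv:2209.15220.

Davies E, Jenssen M, Perkins W, Roberts B (2018) On the average size of independent sets in triangle-free graphs. *Proc. Amer. Math. Soc.* 146:111–124.

Dudek A, Rödl V (2011) On $K_s$-free subgraphs in $K_{s+k}$-free graphs and vertex Folkman numbers. *Combinatorica* 31:39–53.

Feige U, Goldwasser S, Lovász L, Safra S, Szegedy M (1996) Interactive proofs and the hardness of approximating cliques. *J. ACM* 43(2):268–292.

Goldreich O, Levin LA (1989) A hard-core predicate for all one-way functions. *Proc. 21st STOC*, 25–32.

Håstad J (1999) Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.* 182:105–142.

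He T, Wu Z, Zhang Y (2026) Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.

Immorlica N, Lucier B, Mao J, Syrgkanis V, Tzamos C (2017) Combinatorial assortment optimization. arXiv:1711.02601.

Impagliazzo R, Zuckerman D (1989) How to recycle random bits. *Proc. 30th FOCS*, 248–253.

Jasin S, Lyu C, Najafi S, Zhang H (2024) Assortment optimization with multi-item basket purchase under multivariate MNL model. *Manufacturing Service Oper. Management* 26(1):215–232.

Kumar R, Sivakumar D (1999) Proofs, codes, and polynomial-time reducibilities. *Proc. 14th IEEE Conf. Computational Complexity*.

Robinson J, Sra S, Jegelka S (2019) Flexible modeling of diversity with strongly log-concave distributions. arXiv:1906.05413.

Russell GJ, Petersen A (2000) Analysis of cross category dependence in market basket selection. *J. Retailing* 76(3):367–392.

Shearer JB (1995) On the independence number of sparse graphs. *Random Structures Algorithms* 7(3):269–271.

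Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. *Management Sci.* 50(1):15–33.

Tulabandhula T, Sinha D, Karra SR, Patidar P (2023) Multi-purchase behavior: Modeling, estimation, and optimization. *Manufacturing Service Oper. Management* 25(6). arXiv:2006.08055.

Valiant LG, Vazirani VV (1986) NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47:85–93.

Vasilyev A, Maier S, Seifert RW (2025) Assortment optimization given basket shopping behavior using the Ising model. arXiv:2502.16260.

Wenger R (1991) Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *J. Combin. Theory Ser. B* 52:113–116.

Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* 3:103–128.

---

# E-Companion: Proofs

## EC.1. Proofs of the Guarantees

Fix a feasible $y$, put $\pi(e)=v_ey_e$, and let $X$ have law $\pi$. By (1) and $y_{B+i}\le y_B$,
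$$\pi(B+i)\le\Gamma\,o_i(A)\,\pi(B)\qquad\text{for } A\in\bar E,\ A\subseteq B\subseteq V\setminus\{i\}. \tag{3}$$
Here $\pi$ is zero outside $\bar E$.

### EC.1.1. Proof of Lemma 1

Form $Y$ by keeping each element of $X\cap T$ independently with probability $1/\Gamma$, and let $\psi$ be the law of $Y$. It is supported on subsets of $T$ in $\bar E$. It suffices to prove $\mathbb E|Y|\le\ln Z(T)$.

Let $Q(B,A)$ be the probability that this thinning turns $B$ into $A$. Take $A'\subseteq A\subseteq T$ with $A\in\bar E$, and $i\in T\setminus A$. By (3),
$$\psi(A+i)=\sum_{B\supseteq A,\ i\notin B}\pi(B+i)\,\frac{Q(B,A)}{\Gamma}\le o_i(A')\sum_B\pi(B)Q(B,A)=o_i(A')\,\psi(A). \tag{4}$$

Define the random variable $p_i=\Pr(i\in Y\mid Y\setminus\{i\})$. By (4), $p_i<1$ almost surely. Adding the elements of $Y$ in increasing order and applying (4) to each gives
$$v_Y=\prod_{i\in Y}o_i(\{j\in Y: j<i\})\ge\prod_{i\in Y}\frac{\psi(Y)}{\psi(Y\setminus\{i\})}=\prod_{i\in Y}\frac{p_i}{1-p_i}.$$
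Hence, with $0\ln0=0$,
$$\mathbb E\ln v_Y\ge\sum_{i\in T}\mathbb E\bigl[p_i\ln p_i-p_i\ln(1-p_i)\bigr].$$
By the chain rule for entropy, and because conditioning reduces entropy,
$$-\mathbb E\ln\psi(Y)\ge\sum_{i\in T}\mathbb E\bigl[-p_i\ln p_i-(1-p_i)\ln(1-p_i)\bigr].$$
Adding these bounds and using Jensen's inequality yields
$$\ln Z(T)\ge\mathbb E\ln\frac{v_Y}{\psi(Y)}\ge\sum_{i\in T}\mathbb E[-\ln(1-p_i)]\ge\sum_{i\in T}\mathbb E\,p_i=\mathbb E|Y|.\qquad\square$$

### EC.1.2. Proof of Lemma 2

Repeated use of (1) with $A=\emptyset$ gives $v_e\le\prod_{i\in e}\Gamma v_i$. Since $x\mapsto(s/K)^x$ is convex,
$$Z(T)\,(s/K)^{b(T)}\le\sum_{e\subseteq T}v_e(s/K)^{|e|}\le\prod_{i\in T}(1+\Gamma v_is/K)\le\exp(s).$$
Take logarithms. $\square$

### EC.1.3. Proof of Theorem 1

Let $y$ be optimal. Every nonempty bundle within $V_\tau$ has revenue at least $\tau$, so by (2),
$$\sum_{e\subseteq V_\tau}v_e(r_e-\tau)\ge-\tau+\sum_iv_i(r_i-\tau)^+=0 .$$
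Thus $R(V_\tau)\ge\tau$. Put $\mu_i=\Pr(i\in X)$ and $\theta=\Pr(|X|<d)$. Summing (3), with $A=\emptyset$, over the sets $B\not\ni i$ of size less than $d$ gives $\mu_i\le\Gamma v_i\theta$.

**Part (a).** Since $\mathbb E|X|\le d-\theta$,
$$R_{\rm LP}=\sum_ir_i\mu_i\le\tau\,\mathbb E|X|+\sum_i(r_i-\tau)^+\mu_i\le\tau(d-\theta)+\Gamma\theta\tau\le(d+\Gamma-1)\tau .$$

**Part (b).** Let $f(t)=\mathbb E|X\cap V_t|$, so that $R_{\rm LP}=\int_0^\infty f(t)\,dt$. We have $f(t)\le\min\{d,\Gamma W\}\le D$. Therefore
$$\int_0^{\tau/D}f(t)\,dt\le\tau,\qquad\int_\tau^\infty f(t)\,dt=\sum_i(r_i-\tau)^+\mu_i\le\Gamma\tau .$$
On the remaining interval substitute $t=\tau/s$. Lemmas 1 and 2, together with $t\,b(V_t)\le R(V_t)$, give
$$\int_{\tau/D}^\tau f(t)\,dt\le\Gamma\int_1^D\Bigl(b(V_{\tau/s})\ln\frac Ks+s\Bigr)\frac{\tau\,ds}{s^2}\le\Gamma\int_1^DR(V_{\tau/s})\ln\frac Ks\,\frac{ds}s+\Gamma\tau\ln D .$$
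Consequently,
$$R_{\rm LP}\le(1+\Gamma+\Gamma\ln D)\,R(V_\tau)+\Gamma\int_1^DR(V_{\tau/s})\ln\frac Ks\,\frac{ds}s .$$
The right side equals $\Phi\,\mathbb E[R(S)]$, because $\int_1^D\ln(K/s)\,ds/s=\ln D\ln K-\frac12\ln^2D$. This integral is at most $\frac12\ln^2K$, which gives the bound on $\Phi$. $\square$

### EC.1.4. Proof of Corollary 1

Fix a segment and omit its superscript. We claim that $\ln Z(T)\le(2+\ln K)\,b(T)$. If $b(T)\ge1/2$, use Lemma 2 with $s=1$. Otherwise, $b(T)\ge1-1/Z(T)$ gives $\ln Z(T)\le-\ln(1-b(T))\le2b(T)$. Lemma 1 now yields
$$R_{\rm LP}\le\Gamma(2+\ln K)\int_0^{r_{\max}}b(V_t)\,dt\le\Gamma(2+\ln K)\Bigl(R(V)+\int_{r_{\min}}^{r_{\max}}R(V_t)\frac{dt}t\Bigr).$$
The last bracket equals $(1+\ln\Delta)\,\mathbb E[R(V_t)]$. $\square$

## EC.2. Proof of Theorem 2

### EC.2.1. Tools

We use three published results.

**PCP theorem** (Arora and Safra 1998, Arora et al. 1998, with the error reduction of Impagliazzo and Zuckerman 1989). There are an integer $c\ge1$ and a polynomial-time map with the following properties. Given a large $n$ and a circuit of size at most $n^2$, it produces $m=m(n)\le n^c$ tests on at most $n^c$ Boolean variables. Each test reads at most $c\log_2n$ variables. If the circuit is satisfiable, some assignment passes all tests. Otherwise, no assignment passes more than $m/n$ tests.

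**Unique solutions** (Valiant and Vazirani 1986). If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every uniquely satisfiable formula, then NP = RP.

**List decoding** (Goldreich and Levin 1989). Suppose a randomized procedure, given a uniform $x\in\mathbb F_2^{n'}$, outputs $x\cdot\xi$ with probability at least $\frac12+\gamma$. Then $\mathrm{poly}(n',1/\gamma)$ time and calls to the procedure suffice to produce a list that contains $\xi$ with probability at least $1/2$.

We also use the Chernoff bound $\Pr(U\ge x)\le2^{-x}$, valid when $U$ is a sum of independent indicators and $x\ge6\,\mathbb EU$.

It is convenient to declare some pairs of products *in conflict* and to let $E$ consist of the nonempty conflict-free bundles. The next lemma returns to the unrestricted model.

**Lemma EC.1.** *Consider a pairwise instance with conflicts, in which $r_i\le1$ and $v_i\le w$ for some $w\ge1$. Suppose each product has at most one nonzero interaction, equal to $\ln\Gamma$. Allow all bundles, and set $\exp(\beta_{ij})=(2+2\Gamma w)^{-N}$ on conflicting pairs. The new instance has index at most $\Gamma$, and every $R(S)$ changes by at most $N2^{-N}$.*

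**Proof.** The positive interactions of any product sum to at most $\ln\Gamma$. The new bundles have total attraction at most $(2+2\Gamma w)^{-N}(1+\Gamma w)^N=2^{-N}$. Finally, $Z(S)\ge1$ and every bundle has revenue in $[0,N]$. $\square$

### EC.2.2. Parameters

Fix $\epsilon\le\delta/20$ with $1/\epsilon$ an integer. Put $\lambda=\epsilon/\Gamma$ and $w=1/\epsilon$. These will be the only singleton attraction values, so we may take $C=\Gamma/\epsilon$.

Let $\varphi$ be a formula of length $n$ with a unique satisfying assignment $\xi\in\mathbb F_2^{n'}$, where $n'\le n$. Throughout, $n$ is large. Asymptotic notation refers to $n\to\infty$ with $\epsilon,\Gamma,\kappa$ fixed, and is uniform in everything else. Set
$$q=\lceil\log_2n\rceil^2,\qquad g=\lceil\log_2n\rceil^4,\qquad h_0=(9c+10)\lceil\log_2n\rceil/\epsilon,\qquad h=h_0/\epsilon,$$
and choose a prime $p\in[n^{3c+3},2n^{3c+3}]$. Note that $2^h$ is polynomial in $n$.

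The *tiers* are the integers $j$ with $gh_0\le j<gh$. There are $J=\Theta(\ln^5n)$ of them. Define
$$\ell_j=\lfloor j/g\rfloor,\qquad L_j=\ell_j\ln2,\qquad k_j=\bigl\lceil n^{c+2}\,2^{h-j/g}\bigr\rceil .$$
Let $a_j$ be a multiple of $m$ within distance $m$ of $(1-4\epsilon)k_jL_j(\ln2)/(\lambda g)$. The relative rounding error is $o(1)$. The sequence $k_j$ is nonincreasing, and
$$\exp(\epsilon L_j)\ge n^{9c+10},\qquad a_j=O(k_j/\ln^3n),\qquad n^{c+2}2^{h-1}\le k_j2^{\ell_j}\le n^{c+2}2^{h+1}. \tag{5}$$

We need two sums. First, $k_{j+i}\le(1+o(1))2^{-i/g}k_j$ and $L_{j+i}\le L_j+1+i/g$. Moreover, $\frac{\ln2}g\sum_{i\ge0}2^{-i/g}=1+o(1)$ and $\frac1g\sum_{i\ge0}(1+i/g)2^{-i/g}=O(1)$. Hence
$$\lambda\sum_{j'\ge j}a_{j'}\le(1-4\epsilon+o(1))\,k_jL_j . \tag{6}$$
Second, each value $\ell\in\{h_0,\dots,h-1\}$ equals $\ell_j$ for exactly $g$ tiers. Hence
$$\lambda\sum_j\frac{a_j}{k_j}=(1-4\epsilon+o(1))(1-\epsilon^2)\,\frac{(h\ln2)^2}2 . \tag{7}$$

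### EC.2.3. Construction

We first build one *department* from $\varphi$ and a matrix $H\in\mathbb F_2^{h\times n'}$. Binary strings of length at most $h$ are the *nodes* of a tree, and those of length $h$ are its *leaves*. Two nodes are *comparable* if one is a prefix of the other. A node is *below* $u$ if $u$ is a prefix of it, equality included. The *hidden leaf* is $H\xi$.

**Core products.** For a tier $j$ and a node $u$ of length $\ell_j$, apply the PCP theorem to the circuit
$$x\ \mapsto\ \varphi(x)\wedge[\,u\text{ is a prefix of }Hx\,],$$
which has size $O(n\log n)$. Make $a_j/m$ copies of each test. The *block* $(j,u)$ has one product for each copy of a test and each accepting assignment to the variables read by that test. These products sit at node $u$ and have attraction value $\lambda$ and revenue $1/k_j$.

A block has at most $a_jn^c\le k_jn^c$ products. Let $P_j$ be the union of the $2^{\ell_j}$ blocks of tier $j$. For a leaf $z$, let $B_j(z)$ be the tier-$j$ block whose node is a prefix of $z$. The blocks $B_j(H\xi)$ are called *hidden*. They are exactly the blocks whose circuits are satisfiable.

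**Companions.** Each core product has one companion at the same node, with attraction value $w$ and revenue zero. Their interaction is $\ln\Gamma$. All other interactions are zero.

**Conflicts.** There are three kinds.

1. *Consistency conflicts.* Two products of one block conflict if their assignments disagree on a variable.
2. *Tree conflicts.* Two products at incomparable nodes conflict if they are core products of different tiers, or if one is a core product and the other is a companion.
3. *Slot conflicts.* These join core products of the same tier and are defined in Section EC.2.4.

Two companions never conflict. A conflict-free subset of a block agrees with some full assignment, and a full assignment agrees with at most one product per copy of a test. Therefore
$$\sum_{I\subseteq\text{block }(j,u),\ I\text{ conflict-free}}\lambda^{|I|}\le2^{n^c}(1+\lambda)^{a_j}\le\exp(n^c+\lambda a_j), \tag{8}$$
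and
$$\text{a conflict-free subset of a non-hidden tier-}j\text{ block has at most } a_j/n\le k_j/n \text{ products}. \tag{9}$$

**The instance.** Take $M=J^2$ departments with independent uniform matrices $H$, and with no conflicts or interactions between departments. Purchases in different departments are independent, so revenue is additive across them. The construction takes polynomial time and does not use $\xi$. By (5),
$$n\le N\le2MJ\,n^{2c+2}2^{h+1}\le2^{(1+\epsilon)h}. \tag{10}$$

### EC.2.4. Slot Conflicts

Slot conflicts limit a basket to $k_j$ products of tier $j$, while leaving many baskets inside every large subset of $P_j$. Fix a tier and write $k=k_j$, $\ell=\ell_j$, and $\sigma=2^\ell/n^{2c+2}$. By (5), $\sigma\ge p^3$.

By a *line* we mean an affine line of $\mathbb F_p^3$ in one of the directions $(1,a,a^2)$, $a=1,\dots,q$. There are $qp^2$ lines, and each point lies on one line in each direction. Any three distinct directions are linearly independent. Hence a set of points in which every two share a line is contained in a single line.

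Distribute the $2^\ell$ blocks evenly over the points, so that each point receives at most $2\cdot2^\ell/p^3$ blocks. Each product inherits the point of its block. For each product and each direction, draw an independent uniform *slot* in $\{1,\dots,k\}$. Two distinct products of the tier have a slot conflict if either

- no line contains both of their points, or
- some line contains both of their points, and they have the same slot in its direction.

In particular, two products at the same point conflict exactly when their slots agree in some direction. This has probability at most $q/k$. Call a set *admissible* if it has no slot conflict.

**Lemma EC.2.** *(a) Every admissible subset of $P_j$ has at most $k$ products.*

*(b) With probability $1-2^{-\Omega(n)}$, the following holds for all integers $1\le s\le(1-\epsilon)k$. Every $S'\subseteq P_j$ with $|S'|\ge s\sigma$ has at least $(2^\ell/p^3)^s$ admissible subsets of size $s$.*

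**Proof.** (a) The points of an admissible set lie on one line, and its slots in the direction of that line are distinct.

(b) We first show that two properties hold with the stated probability.

*Property 1: for each point, direction, and slot, at most $12\cdot2^\ell n^c/p^3$ products at that point have that slot in that direction.* Each such count has mean at most $2\cdot2^\ell n^c/p^3$. The Chernoff bound gives failure probability at most $2^{-n}$, and there are polynomially many counts.

*Property 2: for each $1\le s\le(1-\epsilon)k$ and each choice of slot sets $U_\Lambda$ of size at most $s$, one per line $\Lambda$, fewer than $s\sigma/3$ products are covered.* Here a product is *covered* if, for every line $\Lambda$ through its point, its slot in the direction of $\Lambda$ belongs to $U_\Lambda$. For a fixed choice, products are covered independently, and the expected number covered is at most
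$$2^\ell kn^c(s/k)^q\le s\sigma\,n^{3c+2}(1-\epsilon)^{q-1}\le s\sigma/18 .$$
The failure probability is thus at most $2^{-s\sigma/3}$. There are at most $(k+1)^{sqp^2}\le2^{s\sigma/6}$ choices, since $\sigma\ge p^3$. Summing over the choices and over $s$ proves the claim.

Assume both properties, and fix $s$ and $S'$. For a line $\Lambda$, let $S'_\Lambda$ be the products of $S'$ whose points lie on $\Lambda$. Call an admissible $I\subseteq S'_\Lambda$ *stuck* if $|I|<s$ and fewer than $s\sigma/(3qp^2)$ products of $S'_\Lambda\setminus I$ can be added to it admissibly.

Suppose that every line $\Lambda$ has a stuck set $I_\Lambda$. Let $U_\Lambda$ be the slots of $I_\Lambda$ in the direction of $\Lambda$. Split $S'$ into three groups.

- Products that lie in some $S'_\Lambda\setminus I_\Lambda$ and can be added to $I_\Lambda$. There are fewer than $s\sigma/3$.
- Products that have the same point as a member of some $I_\Lambda$ and agree with it in some slot, including the members themselves. By Property 1, there are at most
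$$qp^2\cdot s\cdot q\cdot12\cdot2^\ell n^c/p^3\le12q^2s\sigma/n\le s\sigma/3 .$$
- All remaining products. For every line $\Lambda$ through its point, such a product conflicts with a member of $I_\Lambda$ at another point of $\Lambda$. It is therefore covered. By Property 2, there are fewer than $s\sigma/3$.

This contradicts $|S'|\ge s\sigma$, so some line has no stuck set. Adding products one at a time on that line produces at least
$$\frac1{s!}\Bigl(\frac{s\sigma}{3qp^2}\Bigr)^s\ge\Bigl(\frac{\sigma}{3qp^2}\Bigr)^s\ge\Bigl(\frac{2^\ell}{p^3}\Bigr)^s$$
admissible sets of size $s$. $\square$

### EC.2.5. The Optimal Revenue Is Large

**Lemma EC.3.** *With probability $1-o(1)$ over the slots, $R^*\ge(1-9\epsilon)\,M\,\frac\Gamma2\ln^2N$.*

**Proof.** In each hidden block, select the $a_j$ products that agree with a fixed assignment passing all tests. Discard each selected product that has a slot conflict with another selected product. A given product is discarded with probability at most $qa_j/k_j=o(1)$. By Markov's inequality, with probability $1-o(1)$ the discarded products carry an $o(1)$ fraction of the sum of the selected products' revenues.

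Offer the remaining products and their companions. This assortment has no conflicts, since in each department all its nodes are prefixes of the hidden leaf. The pairs formed by a core product and its companion are therefore purchased independently. As $\lambda\Gamma w=1$, each core product sells with probability
$$\frac{\lambda+\lambda\Gamma w}{1+w+\lambda+\lambda\Gamma w}\ge\frac1{2+w}=\frac{\lambda\Gamma}{1+2\epsilon}.$$
By (7) and (10), the revenue is at least
$$(1-o(1))\,\frac{(1-4\epsilon)(1-\epsilon^2)}{(1+2\epsilon)(1+\epsilon)^2}\;M\,\frac\Gamma2\ln^2N .$$
The fraction is at least $1-8\epsilon-\epsilon^2$. $\square$

### EC.2.6. A Good Assortment Exposes the Hidden Leaf

Fix one department and an assortment $S$ of its products. Let $N_0$ be the number of companions in $S$. Say that $S$ *exposes* a leaf $z$ if either

- $|S\cap B_j(z)|>n\,|S\cap P_j|/2^{\ell_j}$ for some tier $j$, or
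- more than $nN_0/2^{h_0}$ companions in $S$ sit below the prefix of $z$ of length $h_0$.

By Markov's inequality, each of these $J+1$ conditions holds for at most a $1/n$ fraction of the leaves. Thus $S$ exposes at most $(J+1)2^h/n$ leaves. They can be listed in polynomial time without knowing $\xi$.

**Lemma EC.4.** *Suppose the conclusion of Lemma EC.2(b) holds in every tier of the department. Then $R(S)\le J$ for every $S$. If $S$ does not expose the hidden leaf, then $R(S)\le1+\epsilon$.*

**Proof.** By Lemma EC.2(a), each tier contributes at most one to the revenue of a basket. This gives the first claim. Now assume that the hidden leaf is not exposed, and put $F=\ln Z(S)$.

*Step 1: lower bounds on $F$.* Define
$$s_j=\min\bigl\{\lfloor(1-\epsilon)k_j\rfloor,\ \lfloor n^2|S\cap P_j|/2^{\ell_j}\rfloor\bigr\},$$
and call tier $j$ *saturated* if $s_j=\lfloor(1-\epsilon)k_j\rfloor$.

In each block of tier $j$, group the products of $S$ by their underlying test and accepting assignment. There are at most $n^{2c}$ groups, and we keep only the largest. The resulting set $S'\subseteq S\cap P_j$ has no consistency or tree conflicts, and $|S'|\ge s_j2^{\ell_j}/n^{2c+2}$. Lemma EC.2(b) and (5) give
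$$Z(S)\ge(\lambda2^{\ell_j}/p^3)^{s_j}\ge\exp((1-\epsilon)s_jL_j),$$
which is also true when $s_j=0$. Baskets consisting of companions give $Z(S)\ge(1+w)^{N_0}$. Therefore
$$F\ge(1-\epsilon)s_jL_j\ge s_j\quad\text{for all } j,\qquad F\ge N_0 . \tag{11}$$
Since the hidden leaf is not exposed, the integer $n|S\cap B_j(H\xi)|$ is at most $n^2|S\cap P_j|/2^{\ell_j}$. Hence
$$|S\cap B_j(H\xi)|\le s_j/n\le\min\{k_j,F\}/n\qquad\text{for every unsaturated } j. \tag{12}$$

*Step 2: the shape of a basket.* Consider a conflict-free basket within $S$ that contains a core product. Its *top tier* is the largest tier among its core products. Choose a leaf $z$ below the node of one top-tier core product. By the tree conflicts, the core products of each smaller tier $j$ lie in $B_j(z)$.

Call the basket *rich* if it contains a product from the hidden block of a saturated tier smaller than its top tier. If it is not rich, each smaller tier contributes at most $1/n$ to its revenue, by (9) or (12). Its revenue is then at most $1+J/n$. Baskets without core products earn nothing.

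*Step 3: rich baskets are rare.* If no tier is saturated, no basket is rich. Otherwise, let $j_0$ be the smallest saturated tier, let $u$ be the node of its hidden block, and put $G=k_{j_0}L_{j_0}$. Then $G\ge n^{c+2}$, and (11) gives
$$F\ge(1-2\epsilon)G. \tag{13}$$

A rich basket contains a core product below $u$ that is not in its top tier. By the tree conflicts, all its top-tier core products are below $u$, and so is the leaf $z$ of Step 2. Likewise, all its companions are below the prefix of $H\xi$ of length $h_0$.

The attraction value of a basket is at most the product of a factor $\lambda\le1$ per core product and a factor $\Gamma w$ per companion. Fix the top tier $j^*>j_0$ and the leaf $z$ below $u$, in at most $J2^h$ ways. We bound the total contribution of each part of the basket.

- *Tiers $j<j_0$.* These are unsaturated, and $B_j(z)$ is hidden. By (12), together they contribute a factor of at most $(1+\lambda)^{JF/n}=\exp(o(F))$.
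- *Tiers $j_0\le j<j^*$.* By (8) and (6), they contribute at most
$$\exp\Bigl(Jn^c+\lambda\sum_{j\ge j_0}a_j\Bigr)\le\exp\bigl((1-4\epsilon+o(1))G\bigr).$$
- *Tier $j^*$.* By (5), at most $2^{\ell_{j^*}-\ell_{j_0}}k_{j^*}n^c\le4k_{j_0}n^c$ of its products are below $u$. The basket contains at most $k_{j^*}\le k_{j_0}$ of them. The number of choices is at most $(12n^c)^{k_{j_0}}\le\exp(\epsilon G)$.
- *Companions.* At most $nN_0/2^{h_0}$ are eligible. By (11), they contribute at most $(1+\Gamma w)^{nN_0/2^{h_0}}=\exp(o(F))$.

Since $J2^h=\exp(o(G))$, the total attraction of rich baskets is at most
$$\exp\bigl((1-3\epsilon+o(1))G+o(F)\bigr)\le\exp\bigl((1-\epsilon+o(1))F\bigr),$$
where we used (13). A rich basket is thus purchased with probability at most $\exp(-\epsilon F/2)\le\exp(-n)$. Altogether,
$$R(S)\le1+J/n+J\exp(-n)\le1+\epsilon.\qquad\square$$

### EC.2.7. Recovering the Satisfying Assignment

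Suppose an algorithm as in Theorem 2 exists. Run it on the unrestricted instance supplied by Lemma EC.1.

With probability $1-o(1)$, the conclusion of Lemma EC.3 holds and that of Lemma EC.2(b) holds in all tiers of all departments. By (10), these events and the success of the algorithm occur together with probability at least $\frac12\,2^{-2\kappa h}$. In that case, the output earns at least
$$\frac{1-9\epsilon}{1-\delta}\,M-o(1)\ge(1+2\epsilon)M$$
in the instance with conflicts. By Lemma EC.4, it then exposes the hidden leaf in at least $\epsilon M/J=\epsilon J$ departments.

Since $2^h$ is polynomial in $n$ and $M(J+1)$ is polylogarithmic, we can fix an integer $\nu$, independent of $n$, such that
$$\Bigl(\frac n{M(J+1)}\Bigr)^\nu\ge4\cdot2^{2\kappa h}$$
for all large $n$. For large $n$ we also have $\epsilon J\ge\nu$.

**Predicting a hash of $\xi$.** Given a uniform matrix $\widehat H\in\mathbb F_2^{\nu h\times n'}$, split it into $\nu$ matrices with $h$ rows each. Assign them to a uniformly random ordered tuple of distinct departments, and draw fresh matrices for the other departments. Run the algorithm. For each chosen department, guess a uniform leaf among those exposed there, or an arbitrary leaf if none is exposed. Let $\hat z\in\mathbb F_2^{\nu h}$ be the concatenation of the guesses.

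The instance is independent of the chosen tuple. Therefore
$$\Pr(\hat z=\widehat H\xi)\ge\tfrac12\,2^{-2\kappa h}\cdot M^{-\nu}\cdot\Bigl(\frac n{(J+1)2^h}\Bigr)^\nu\ge2\cdot2^{-\nu h}. \tag{14}$$

**Decoding.** Let $\eta\in\mathbb F_2^{\nu h}$ be uniform and independent of everything above. Then
$$\mathbb E\,(-1)^{\eta\cdot(\hat z+\widehat H\xi)}=\Pr(\hat z=\widehat H\xi).$$
The outcome $\eta=0$ contributes $2^{-\nu h}$ to the left side. By (14), the expectation conditional on $\eta\ne0$ is at least $2^{-\nu h}$.

For each $\eta\ne0$, the vector $\eta^\top\widehat H$ is uniform. So, given a uniform $x\in\mathbb F_2^{n'}$, draw a uniform $\eta\ne0$, draw $\widehat H$ uniformly subject to $\eta^\top\widehat H=x^\top$, compute $\hat z$, and output $\eta\cdot\hat z$. This output equals $x\cdot\xi$ with probability at least $\frac12+2^{-\nu h-1}$.

The advantage is inverse-polynomial in $n$. List decoding therefore gives, in polynomial time and with probability at least $1/2$, a list containing $\xi$. We identify $\xi$ by evaluating $\varphi$ on the list. By the theorem on unique solutions, NP = RP. $\square$

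## EC.3. Proof of Theorem 3

Let $\epsilon=\delta/3$. It is NP-hard to distinguish $n$-vertex graphs with independence number $\alpha\ge n^{1-\epsilon}$ from those with $\alpha\le n^\epsilon$ (Håstad 1999, Zuckerman 2007). We describe instances with conflicts, unit attraction values, and no interactions. Lemma EC.1, with $\Gamma=w=1$, makes them unrestricted at an exponentially small change in revenue.

**Part (a).** Create one product of revenue one for each vertex, and let adjacent vertices conflict. No basket earns more than $\alpha$, and offering a maximum independent set earns $\alpha/2$. The values of $R^*$ in the two cases therefore differ by a factor of at least $n^{1-2\epsilon}/3$. This exceeds $N^{1-\delta}$ for large $n=N$.

**Part (b).** Add a set $Q$ of $\lceil n^{3/2}\rceil$ products of revenue $1/n$. Each conflicts with every vertex product and with no other product. Offering $Q$ earns at least $\sqrt n/2$.

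If $|S\cap Q|\ge2n$, the customer buys vertex products with probability at most $2^n/2^{2n}$, so $R(S)\le n2^{-n}+|Q|/n\le2\sqrt n$. When $\alpha\ge n^{1-\epsilon}$, such an assortment loses a factor of at least $n^{1/2-\epsilon}/4$.

If $|S\cap Q|<2n$ and $\alpha\le n^\epsilon$, then $R(S)\le\max\{2,n^\epsilon\}$. For large $n$, such an assortment loses a factor of at least $n^{1/2-\epsilon}/2$.

Since $N\le3n^{3/2}$, we have $N^{1/3-\delta}=o(n^{1/2-\epsilon})$. Checking whether the output of an $N^{1/3-\delta}$-approximation contains at least $2n$ products of $Q$ would thus distinguish the two cases. $\square$
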